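# Counting the Mistakes in a Crowded Race: the Strategic Wald Problem with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ players privately samples a conditionally independent Lévy signal about a binary state before taking a hidden, irreversible action. The risky action is profitable exactly in the high state, and its earliest takers share a fixed prize. I let $N$ grow while the sampling cost falls faster than $1/N$, so that mistakes would vanish without the prize. Along every sequence of symmetric equilibria, the number of players who take the risky action in the low state converges to a Poisson law, whose mean I compute. The signal affects this mean only through the upward jumps of the log-likelihood ratio. In the limit, mistakes consume the entire high-state prize if and only if there are no such jumps. If there are upward jumps and all of them are conclusive, mistakes disappear unless the prior is too optimistic. Better information can raise the limiting number of mistakes, and a tail condition decides whether dividing the prize can make that number arbitrarily small.

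## 1 Introduction

Suppose many laboratories test the same conjecture. Each of them gains from a correct announcement and loses from a false one, and the first to submit receives extra credit. Submissions remain confidential for some time, so no laboratory knows whether that credit is still available. If the conjecture is false, how many of them will announce that it is true? The same question arises when firms prepare in secret to enter a market that may not exist.

A larger crowd could push the answer either way. It contains more people who can be misled by their data. It also leaves each of them a smaller chance of being first, and hence less reason to act on weak evidence.

I answer the question in the strategic Wald problem of Bai (2022). Players pay for private information about a high or low state, and choose when to take a safe or a risky action. They never observe each other. Being early is rewarded, but a late risky action is still profitable in the high state. Bai's signals are conclusive breakthroughs and breakdowns, to which I add Brownian noise and inconclusive news of any size. I study symmetric equilibria as $N\to\infty$, with a flow cost of information $c=o(1/N)$. This regime isolates the mistakes that are caused by competition.

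The main result is that the number of false claims converges to a Poisson variable. Its mean $\mu$ is simplest when there is a single prize, paid only in the high state. Let $K$ be the prior odds times the ratio of the prize to the loss from a false claim, and suppose $K\le1$. Then
$$
\mu=\int_{\log(1/K)}^{\infty}r(h)\,dh .
$$
Here $r(h)$ is the average inverse likelihood ratio of a player whose log-likelihood ratio passes $h$ in the fewest possible upward jumps. If there are no upward jumps, $r(h)=e^{-h}$ and $\mu=K$. If the only upward jumps are breakthroughs, $r=0$ and $\mu=0$.

The Brownian component, the bad news and the overall speed of learning do not appear in the formula. In this example, adding breakthroughs at any positive rate to a Brownian signal takes the limiting number of mistakes from its largest possible value to zero. Adding frequent, weak good news of a suitable kind then takes it almost all the way back.

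The reason is that a crowded race is decided by the few players whose evidence rises unusually fast. They act once their evidence passes a break-even cutoff. A player who reaches the cutoff continuously earns no rent, so her expected prize is exactly offset by her expected loss from error. A player who jumps over it keeps part of the prize. The size of the overshoot therefore determines the number of mistakes.

**Related literature.** The individual problem is that of Wald (1947), and the closest paper is Bai (2022). Its many-player extension (Proposition 4) gives an upper bound on the prior for random stopping, which tends to zero as $N$ grows. That bound is derived by imposing indifference at date zero, so it bears on equilibria in which randomisation starts immediately. It does not describe the outcome of a large race. In my regime learning survives at every prior, since the expected number of players who act at date zero stays bounded. My proofs do not use the results of that paper.

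Rent dissipation by preemption goes back to Fudenberg and Tirole (1985). Bobtcheff, Lévy and Mariotti (2025) obtain full dissipation in a symmetric winner-take-all race in which firms learn from bad news and investment is observed. My result for signals without upward jumps is a counterpart of theirs. I show that, in a crowd with hidden actions, these are the only signals for which dissipation is full, and I compute it for all the others. Hopenhayn and Squintani (2011) and Bobtcheff, Bolte and Mariotti (2017) study preemption when players have private information about their own progress. Shahanaghi (2022) studies false reports when reports are public and credibility matters.

Among many-player models, Mazorra, Schlegel and Mamageishvili (2026) count wasted actions in a timing game with zero equilibrium profits. Christensen and Oliú (2026) construct preemption equilibria for a commonly observed diffusion, and Campbell and Zhang (2024) study a mean field game of Brownian sequential testing. Linn et al. (2024) describe the first deciders in a large group with exogenous thresholds. I know of no earlier limit law for the number of equilibrium mistakes in such a race.

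Lévy signals appear in the bandit model of Cohen and Solan (2013). Overshoot corrections to error probabilities are classical in sequential analysis (Siegmund 1985), although the overshoot that matters here is a short-time one. That a Lévy process travels a given distance in a short time by the fewest possible jumps is also a known principle (Picard 1997; Figueroa-López and Houdré 2009). I prove the version I need.

## 2 The model

### 2.1 Model setup

There are $N$ players and a state $\omega\in\{H,L\}$. The prior probability of $H$ is $p_0\in(0,1)$, and $L_0=p_0/(1-p_0)$. Each player pays a flow cost $c>0$ until she takes the safe action $S$ or the risky action $R$. There is no discounting.

Action $S$ pays zero. Players who take $R$ are ranked by date, with ties broken uniformly at random. Rank $j$ pays $g+\Delta_Hw_j$ in state $H$ and $-\ell+\Delta_Lw_j$ in state $L$. The prize shares $w_1\ge\dots\ge w_J>0$ sum to one, $w_j=0$ for $j>J$, and $N>J$.

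**Assumption 1.** *$g,\ell,\Delta_H>0$ and $0\le\Delta_Lw_1<\ell$.*

Thus $R$ is the correct action in state $H$ and a mistake in state $L$, whatever the rank. Bai's payoffs, with random tie-breaking, are the case $J=1$, $\Delta_\omega=\bar\triangle_\omega$, $g=u_H-\bar\triangle_H$ and $\ell=\bar\triangle_L-u_L$. Write
$$
K=\frac{L_0\Delta_H}{\ell},\qquad \theta=\frac{\Delta_L}{\ell},\qquad G=\frac{L_0g}{\ell}.
$$

A player observes only her own signal. Given the state, signals are independent and identically distributed across players. Each has four independent components, any of which may be absent:

- a Brownian motion with unit variance, whose drift is $\sigma$ in state $H$ and zero in state $L$;
- inconclusive news, where items of size $z\in\mathbb R\setminus\{0\}$ arrive at Poisson rate $\nu(dz)$ in state $H$ and $e^{-z}\nu(dz)$ in state $L$;
- breakthroughs, which arrive at rate $a$ in state $H$ only;
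- breakdowns, which arrive at rate $b$ in state $L$ only.

**Assumption 2.** *The number $\gamma=\frac{\sigma^2}{8}+\frac{a+b}{2}+\frac12\int(1-e^{-z/2})^2\,\nu(dz)$ is positive and finite.*

The signal is therefore informative but does not reveal the state instantly. The measure $\nu$ may be infinite. Bai's signal has $\sigma=0$, $\nu=0$ and $b>a>0$.

Let $Z_t$ be the log-likelihood ratio of $H$ to $L$ given a player's signal up to $t$. I call it her *evidence*, and regard it as defined even after she has stopped. Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation in state $\omega$.

I use the following standard facts (Sato 1999, Section 33; Jacod and Shiryaev 2003, Chapters III–IV). In state $H$, $Z$ is a Lévy process with Lévy measure $\nu$, sent to $+\infty$ at an independent rate $a$. In state $L$, it is a Lévy process sent to $-\infty$ at rate $b$. Moreover,
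$$
\mathbb E_He^{-Z_t/2}=\mathbb E_Le^{Z_t/2}=e^{-\gamma t}.\tag{1}
$$
For a stopping time $\zeta$ and a variable $Q\ge0$ known at $\zeta$,
$$
\mathbb E_L[Q;\ \zeta<\infty,\ Z_\zeta>-\infty]=\mathbb E_H[Qe^{-Z_\zeta};\ \zeta<\infty].\tag{2}
$$

### 2.2 Strategies and equilibrium

A player's filtration $(\mathcal F_t)$ is generated by her signal and a private randomisation device, and is augmented in the usual way.

**Definition 1.** A *strategy* is a finite stopping time $\tau$ together with an $\mathcal F_\tau$-measurable action. A *symmetric equilibrium* is a strategy that is a best reply when all opponents use it.

Set $T=\tau$ if the action is $R$ and $T=\infty$ otherwise. Let $F_\omega(t)=\mathbb P_\omega(T\le t)$ and $F_\omega(\infty)=\mathbb P_\omega(T<\infty)$.

Fix the opponents' strategy. Let $s_\omega(t)$ be the expected prize share from taking $R$ at date $t$ in state $\omega$, and put
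$$
A(t)=Ks_H(t),\qquad B(t)=1-\theta s_L(t).
$$
Then $A$ is non-increasing with values in $[0,K]$, and $B$ is non-decreasing with values in $[1-\theta w_1,1]$. After subtracting $p_0g$ and dividing by $(1-p_0)\ell$, the player's payoff is
$$
\Pi=\mathbb E_H[A(T);T<\infty]-\mathbb E_L[B(T);T<\infty]-G\,\mathbb P_H(T=\infty)-\frac c\ell\left(L_0\mathbb E_H\tau+\mathbb E_L\tau\right).\tag{3}
$$

The *continuation payoff* at finite evidence $z$ is the conditional version of (3), with sunk costs omitted and the state-$L$ terms multiplied by $e^{-z}$. At date $t$, taking $R$ gives $A(t)-e^{-z}B(t)$ and taking $S$ gives $-G$.

A best reply solves a one-person stopping problem. At any stopping time it reaches, its continuation payoff is almost surely at least that of any given alternative, since otherwise switching would raise (3). In particular, it takes $R$ at once after a breakthrough and $S$ at once after a breakdown.

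## 3 An illustrative example

Take $\sigma=0$, $\nu=0$, $b>a\ge0$, $J=1$, $\theta=0$ and $K\le1$. In this section only, let $c=0$. A player who acts on conclusive news, and otherwise takes $R$ at date $t$, receives
$$
\Pi(t)=K\left[\int_0^tae^{-au}s_H(u)\,du+e^{-at}s_H(t)\right]-e^{-bt}.
$$
Taking $S$ without news is worse than waiting, because waiting is free.

Suppose first that $Na\ge b$ and that the opponents wait for conclusive news. Then $s_H(t)=e^{-(N-1)at}$, and
$$
\Pi(t)-\Pi(\infty)=K(1-1/N)e^{-Nat}-e^{-bt}\le0 .
$$
So there is an equilibrium without mistakes.

Suppose next that $Na<b$, and define $\hat t\ge0$ by $K(b-a)e^{(b-Na)\hat t}=b$. Let opponents without news wait until $\hat t$ and then take $R$ at the constant rate $(b-Na)/(N-1)$. Then $s_H$ decays at rate $(N-1)a$ before $\hat t$ and at the larger rate $b-a$ afterwards. Hence $\Pi'(t)=Ke^{-at}s_H'(t)+be^{-bt}$ is positive before $\hat t$ and zero afterwards, and this is an equilibrium. Its expected number of mistakes in state $L$ is
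$$
NF_L(\infty)=\frac{b-Na}{b-a}\left(\frac{K(b-a)}{b}\right)^{b/(b-Na)} .
$$

Without breakthroughs this number equals $K$ for every $N$. With breakthroughs, however rare, it falls as the crowd grows and reaches zero once $N\ge b/a$. The next section finds the large-crowd limit for every signal and every sequence of symmetric equilibria.

## 4 Equilibrium analysis

### 4.1 Single decision maker benchmark

A player can always ignore the race and run Wald's test. For $\alpha,\beta\in(0,1)$, the *$(\alpha,\beta)$-test* stops when the evidence has risen by at least $\log(1/\alpha)$ or fallen by at least $\log(1/\beta)$. It takes $R$ in the first case and $S$ in the second. Let $C=(1+L_0)/(\ell\gamma)$.

**Lemma 1.** *Whatever the opponents do, the $(\alpha,\beta)$-test started at finite evidence $z$ has continuation payoff at least*
$$
-G\beta-Cc\,\alpha^{-1/2}-e^{-z}\left(\alpha+Cc\,\beta^{-1/2}\right).
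$$

**Proposition 1.** *There is a constant $C'$, independent of $N$, such that the following hold for all sufficiently small $c$.*

1. *Any best reply takes $S$ only at negative evidence, and does so in state $H$ with probability at most $C'c$.*
2. *If there is no prize, an optimal strategy takes $R$ in state $L$ with probability at most $C'c$.*

Thus $N$ isolated decision makers make at most $C'Nc$ mistakes in expectation. If $Nc\to0$, any mistakes that survive are due to the prize.

### 4.2 Properties of equilibrium

**Proposition 2.** *For every $N>J$ and $c>0$ there is a symmetric equilibrium. In every symmetric equilibrium, $F_H$ and $F_L$ are continuous on $(0,\infty)$.*

The continuity claim adapts the undercutting idea in Lemma 1 of Bai (2022). Existence combines the compactness of randomised stopping times (Baxter and Chacon 1977) with a payoff-security argument in the spirit of Reny (1999).

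### 4.3 The race in a large crowd

The main result uses three objects.

**The cutoff.** Measure the progress of the race by $x=NF_H(t)$ and $y=NF_L(t)$, the expected numbers of $R$ takers so far in the two states. If a Poisson number of opponents with mean $x$ has already taken $R$, the expected share of the next taker is
$$
\varphi(x)=\sum_{j=1}^Jw_j\,e^{-x}\frac{x^{j-1}}{(j-1)!}.
$$
This function decreases strictly from $w_1$ to zero. Its integral $\Phi(x)=\int_0^x\varphi$ is the expected share already claimed, and $\Phi(\infty)=1$. Taking $R$ then gives $K\varphi(x)-e^{-z}(1-\theta\varphi(y))$, which is zero when $z$ equals
$$
h(x,y)=\log\frac{1-\theta\varphi(y)}{K\varphi(x)}.\tag{4}
$$
The cutoff is strictly increasing in $x$ and non-decreasing in $y$.

**The initial rush.** If $(K+\theta)w_1\le1$, set $\lambda=0$. Otherwise, let $\lambda$ be the unique positive solution of
$$
(K+\theta)\Phi(\lambda)=\lambda .
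$$
This will be the expected number of players who take $R$ without sampling. In both cases $(K+\theta)\varphi(\lambda)\le1$, so $h(\lambda,\lambda)\ge0$.

**The error ratio.** The *good-news measure* $\Gamma$ on $(0,\infty]$ equals $\nu$ on $(0,\infty)$ and has mass $a$ at $\infty$. If $\Gamma=0$, set $r(h)=e^{-h}$ for $h>0$. Otherwise, let $\bar z\in(0,\infty]$ be the top of its support, and let $\Gamma^{*k}$ be its $k$-fold convolution. For each integer $k\ge1$, set
$$
r(h)=\frac{\int_{(h,\infty]}e^{-z}\,\Gamma^{*k}(dz)}{\Gamma^{*k}((h,\infty])}\qquad\text{when }(k-1)\bar z<h<k\bar z .\tag{5}
$$
Here $0\cdot\infty=0$, so $k=1$ for every $h$ if $\bar z=\infty$. In general, $k$ is the smallest number of upward jumps whose sum can exceed $h$.

The denominator in (5) is positive. It is also finite, because each of the $k$ jumps must exceed $h-(k-1)\bar z$. On each interval, $r$ is the mean of a decreasing function over an upper tail, and $e^{-k\bar z}\le r(h)<e^{-h}$. Hence $r$ is non-increasing, both within and across intervals. At multiples of $\bar z$, define it by its right limit.

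### 4.4 Main results

**Theorem 1.** *Under Assumptions 1 and 2, the equation*
$$
y(x)=\lambda+\int_\lambda^xr\big(h(u,y(u))\big)\,du\tag{6}
$$
*has a unique solution $y:[\lambda,\infty)\to[\lambda,\infty)$, and $\mu=\lim_{x\to\infty}y(x)$ is finite.*

*Let $N\to\infty$ with costs $c_N>0$ such that $Nc_N\to0$, holding the other parameters fixed. Choose any symmetric equilibrium for each $N$. Then:*

1. *In state $H$, the expected number of players who take $S$ tends to zero.*
2. *In state $L$, the number of players who take $R$ converges in distribution to a Poisson variable with mean $\mu$, and its expectation tends to $\mu$.*

To see why, note that cheap information makes it almost costless to abandon the race and learn the state. So nobody takes $R$ appreciably below the cutoff. Nobody lingers above it either, because the prize would erode before she learned anything more.

If good news comes in jumps, the first players to pass the cutoff are those who receive $k$ jumps in quick succession. This takes a time of order $N^{-1/k}$, which is too short for the other components of the signal to matter. Their evidence is therefore distributed as $\Gamma^{*k}$ conditioned to exceed the cutoff. By (2), each correct claim in state $H$ corresponds to $r(h)$ false claims in state $L$, which is equation (6).

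When $J=1$, $\theta=0$ and $K\le1$, we have $\lambda=0$ and $h(x,y)=h_0+x$ with $h_0=\log(1/K)$. Then $\mu=\int_{h_0}^\infty r(h)\,dh$, which gives the following values, whatever the Brownian and bad-news components.

| Upward jumps | $\mu$ |
|---|---|
| None | $K$ |
| Density proportional to $e^{-qz}$, $q>0$ | $Kq/(1+q)$ |
| A single size $z$, with $k=\lfloor h_0/z\rfloor+1$ | $e^{-kz}\left(kz-h_0+\dfrac{z}{e^z-1}\right)$ |
| Breakthroughs only | $0$ |

Return to general payoffs. By Theorem 1, the players' total expected loss from mistakes, net of any prize paid in state $L$, tends to $(1-p_0)(\ell\mu-\Delta_L\Phi(\mu))$. Dividing by the expected high-state prize $p_0\Delta_H$ gives the *dissipation ratio*
$$
D=\frac{\mu-\theta\Phi(\mu)}{K}.
$$
It is strictly increasing in $\mu$, and it does not count sampling costs. Let $\delta(h)=e^hr(h)\in[0,1]$, which is the mean of $e^{-\text{overshoot}}$ at cutoff $h$.

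**Theorem 2.** *Under Assumptions 1 and 2,*
$$
D=\Phi(\lambda)+\int_\lambda^\infty\varphi(x)\,\delta\big(h(x,y(x))\big)\,dx.\tag{7}
$$
*Consequently $\Phi(\lambda)\le D\le1$, and:*

1. *$D=1$ if and only if $\Gamma=0$.*
2. *$D=\Phi(\lambda)$, or equivalently $\mu=\lambda$, if and only if $a>0$ and $\nu$ has no mass above $h(\lambda,\lambda)$.*

With Bai's signal, therefore, the only mistakes that survive are those of the initial rush. With Bai's payoffs as well, mistakes vanish exactly when $p_0\bar\triangle_H+(1-p_0)u_L\le0$.

## 5 Information and the prize

### 5.1 Better information

Adding a measure to $\nu$ makes the signal more informative, because a player can recover the old signal by discarding items at random. In the limit, such an improvement can have almost any effect on mistakes.

**Proposition 3.** *Fix payoffs and a signal that satisfy Assumptions 1 and 2. By adding a finite measure of inconclusive good news to $\nu$, one can bring $D$ arbitrarily close to any number in $[\Phi(\lambda),1]$.*

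When $\lambda=0$, repeated application gives a sequence of ever more informative signals along which $D$ alternates between values near zero and values near one. Frequent weak good news is harmful because it carries players just past the cutoff before anyone has received strong evidence.

### 5.2 Dividing the prize

A natural remedy is to spread the credit over several early takers. Let $D_J$ be the dissipation ratio when the prize is divided equally among the first $J$. The limit in $N$ is always taken first. Let $\delta_*=\liminf_{h\to\infty}\delta(h)$.

**Proposition 4.** *Fix the signal, the prior and $g,\ell,\Delta_H,\Delta_L$. Then $\liminf_{J\to\infty}D_J=\delta_*$. The infimum of $D$ over all prize shares satisfying Assumption 1 is zero if and only if $\delta_*=0$. This condition holds if $a>0$, and fails if $\Gamma=0$ or $\bar z<\infty$.*

Smaller prizes raise the cutoff, but they also multiply the number of claims made near it. These two effects cancel, so only a change in the overshoot can help. Without upward jumps, Theorem 2 shows that every division is fully dissipated.

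## 6 Conclusion

In a crowded race with hidden actions and cheap information, the number of false claims in symmetric equilibrium is asymptotically Poisson. Its mean depends on the signal only through the shape of its good news. Gradual learning dissipates the whole high-state prize. If instead all upward jumps are breakthroughs, and they arrive at a positive rate, only the share taken in the initial rush is dissipated.

The convergence need not be uniform across signals: in Section 3, rare breakthroughs matter only once $N$ is comparable to $b/a$. I do not obtain rates of convergence, and the results do not cover asymmetric equilibria or a fixed positive cost.

## A Proof of Lemma 1 and Proposition 1

By (2), the $(\alpha,\beta)$-test takes $R$ in state $L$ with probability at most $\alpha$, and $S$ in state $H$ with probability at most $\beta$. By (1) and Markov's inequality, it lasts longer than $t$ with probability at most $\alpha^{-1/2}e^{-\gamma t}$ in state $H$ and $\beta^{-1/2}e^{-\gamma t}$ in state $L$. Integrating over $t$ and using $A\ge0$ and $B\le1$ proves Lemma 1.

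For Proposition 1, compare $S$ with the $(c,\frac12)$-test. Action $S$ can be optimal at finite evidence $z$ only if
$$
e^z\left(G/2-C\sqrt c\right)\le(1+\sqrt2C)c .
$$
For small $c$ this gives $e^z\le C'c<1$, and (2) gives the first claim.

Without a prize, $R$ gives $-e^{-z}$. Comparison with the $(\frac12,c)$-test shows that $R$ can be optimal only if
$$
e^{-z}\left(1/2-C\sqrt c\right)\le(G+\sqrt2C)c .
$$
The second claim again follows from (2). ∎

## B Proof of Proposition 2

Let $\mathbb P=p_0\mathbb P_H+(1-p_0)\mathbb P_L$.

**Undercutting.** Fix the opponents' strategy, a strategy with $\mathbb E\tau<\infty$, and a date $t>0$. Let $E=\{T=t\}$, and for $u<t$ let $E_u=\{\mathbb P(E\mid\mathcal F_u)>1/2\}$. Then $E_u\subset\{\tau>u\}$ almost surely. The signal has no jump at a fixed date, and $\mathcal F_t=\mathcal F_{t-}$ up to null sets. Martingale convergence therefore gives $\mathbb P(E\,\triangle\,E_u)\to0$ as $u\uparrow t$.

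Modify the strategy by taking $R$ at date $u$ on $E_u$. Sampling costs do not rise, action payoffs are bounded, and $B(u)\le B(t)$. So the lower limit of the gain as $u\uparrow t$ is at least
$$
\mathbb P_H(E)\,[A(t-)-A(t)]\ge0 .
$$

**Continuity.** Suppose that $F_H$ has an atom at $t>0$ in a symmetric equilibrium. With positive probability all opponents take $R$ at exactly $t$. In that event, joining them earns the share $1/N$ and preceding them earns $w_1>1/N$. Thus $A(t-)>A(t)$, and undercutting is strictly profitable. Hence $F_H$ has no such atom, and by (2) neither has $F_L$.

**Existence.** Represent a strategy by $\rho=(\rho^R,\rho^S)$, the probabilities, given the signal path, of having taken each action by each date. These processes are adapted, non-negative, non-decreasing and right-continuous, and their sum tends to one. Conversely, any such pair is implemented by stopping when the sum crosses an independent uniform variable, and then choosing $R$ with probability given by the optional density $d\rho^R/d(\rho^R+\rho^S)$.

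Let $\mathcal X$ be the set of pairs with
$$
\mathbb E\tau=\int_0^\infty\mathbb E(1-\rho^R_t-\rho^S_t)\,dt\le\bar\tau:=1+(g+\Delta_H)/c .
$$
It is a bounded convex subset of the separable space $L^2(e^{-t}dt\otimes\mathbb P;\mathbb R^2)$. It is also norm closed: take an almost everywhere convergent subsequence, regularise the limit from the right, and apply Fatou's lemma. So $\mathcal X$ is compact and metrisable in the weak topology.

Suppose $\rho^n\to\rho$ weakly. The integrals of $F^n_\omega$ over bounded intervals converge. By monotonicity, $F^n_\omega(t)$ and $F^n_\omega(t-)$ tend to $F_\omega(t)$ at every continuity point $t>0$, and $\limsup F^n_\omega(0)\le F_\omega(0)$. The bound on $\mathbb E\tau$ gives $F^n_\omega(\infty)\to F_\omega(\infty)$. Also, $\mathbb E\tau$ is lower semicontinuous, as a supremum of integrals over bounded intervals.

Let $U(\rho',\rho)$ be the payoff from $\rho'$ when all opponents use $\rho$. It is affine in $\rho'$. By symmetry, $U(\rho,\rho)$ is a continuous function of $F_H(\infty)$ and $F_L(\infty)$, minus a positive multiple of $\mathbb E\tau$. So it is upper semicontinuous.

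Let $\mathcal X_0\subset\mathcal X$ consist of the strategies for which $T$ has no atom in $(0,\infty)$. For $\rho'\in\mathcal X_0$, the function $U(\rho',\cdot)$ is lower semicontinuous. Indeed, along a convergent sequence the shares $s_\omega(t)$ converge at all but countably many $t>0$, and $s_\omega(0)$ is a continuous non-increasing function of $F_\omega(0)$. Hence the sets
$$
\mathcal C(\rho')=\{\rho\in\mathcal X:U(\rho',\rho)\le U(\rho,\rho)\},\qquad\rho'\in\mathcal X_0,
$$
are compact.

Fan (1961, Lemma 1) shows that compact sets indexed by points of a Hausdorff topological vector space have a common point if the convex hull of any finitely many indices is covered by the corresponding sets. This condition holds because $U$ is affine in its first argument. So some $\rho\in\mathcal X$ admits no profitable deviation in $\mathcal X_0$.

Now take an arbitrary deviation against $\rho$. We may assume $\mathbb E\tau\le\bar\tau-1$, since otherwise it is worse than immediate $S$, which lies in $\mathcal X_0$. The functions $A$ and $B$ have countably many positive discontinuity dates. Given $\eta>0$, undercut at finitely many of them, each time moving to a continuity date. This can be done at a loss of at most $\eta$, so that $R$ is taken at positive discontinuity dates with probability at most $\eta$.

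Next, delay every $R$ taken at a positive date by an independent uniform time in $[0,\eta']$, with $\eta'<1$. The resulting strategy is in $\mathcal X_0$. As $\eta'\to0$, the further loss is at most a constant times $\eta$. Since $\eta$ is arbitrary, the original deviation is not profitable. ∎

## C Proof of Theorem 1

Fix a sequence of symmetric equilibria, which exists by Proposition 2. I suppress the dependence of $T$, $F_\omega$, $A$ and $B$ on $N$, and take $N$ large throughout. Part 1 of the theorem follows from Proposition 1, which also gives $F_H(\infty)\to1$. The remaining proof has six steps.

1. The initial rush converges to $\lambda$.
2. Along a subsequence, expected false claims converge to a function $Y$ of expected correct claims.
3. The duration of the race is bounded in terms of the fastest possible rise in evidence.
4. Players do not wait above the cutoff.
5. The function $Y$ solves (6).
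6. The solution is unique, and late mistakes are negligible.

**Step 1.** Apply Lemma 1 with $\alpha=Nc_N$ and $\beta=c_N$, and put $\varepsilon_N=(1+G+C)\sqrt{Nc_N}\to0$. At finite evidence $z$, a player can secure
$$
-\varepsilon_N\left(1/N+e^{-z}\right).\tag{8}
$$
Taking $R$ must be at least as good whenever it is chosen. So, almost surely on $\{T<\infty\}$,
$$
e^{-Z_T}\le\frac{A(T)+\varepsilon_N/N}{B(T)-\varepsilon_N}.\tag{9}
$$

Let $\varphi_N(x)=\mathbb E\,w_{1+\mathrm{Bin}(N-1,x/N)}$ and $\Phi_N(x)=\int_0^x\varphi_N$. Then $\Phi_N(x)$ is the expected total share of a $\mathrm{Bin}(N,x/N)$ number of takers, and $\varphi_N\to\varphi$ locally uniformly. Symmetry and Proposition 2 give
$$
s_\omega(t)=\varphi_N(NF_\omega(t))\ \text{ for }t>0,\qquad N\,\mathbb E_H[A(T);T\le t]=K\Phi_N(NF_H(t))\le K.\tag{10}
$$
By (3), (8) and (10), the equilibrium payoff satisfies $-2\varepsilon_N\le\Pi_N\le K/N$. Hence $\Pi_N\to0$.

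Let $\lambda_N=NF_H(0)=NF_L(0)$. Immediate $R$ gives $(K+\theta)\Phi_N(\lambda_N)/\lambda_N-1$, where the ratio is read as $w_1$ at zero. This payoff is at most $\Pi_N$, with equality if $\lambda_N>0$. Since $\Phi_N\le1$, the sequence $\lambda_N$ is bounded. Any limit point $\lambda'$ satisfies $(K+\theta)\Phi(\lambda')/\lambda'\le1$, with equality if $\lambda'>0$. The ratio $\Phi(x)/x$ is strictly decreasing, so $\lambda_N\to\lambda$.

**Step 2.** For $\lambda\le x<NF_H(\infty)$, define
$$
t_N(x)=\min\{t\ge0:NF_H(t)\ge x\},\qquad Y_N(x)=NF_L(t_N(x)).
$$
By Proposition 2, $NF_H(t_N(x))=\max\{x,\lambda_N\}$. By (2), for $x<x'$,
$$
Y_N(x')-Y_N(x)=N\,\mathbb E_H\left[e^{-Z_T};\ t_N(x)<T\le t_N(x')\right].\tag{11}
$$
The right side of (9) is bounded uniformly in $N$. So the $Y_N$ are uniformly Lipschitz, and $Y_N(\lambda)\to\lambda$. Every subsequence therefore has a further subsequence along which $Y_N$ converges locally uniformly to a non-decreasing Lipschitz function $Y$ with $Y(\lambda)=\lambda$. Steps 3 to 5 work along such a subsequence.

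Put $\hat h(x)=h(x,Y(x))$. This function is continuous, strictly increasing and positive on $(\lambda,\infty)$. For $x>\lambda$, (10) gives
$$
A(t_N(x))\to K\varphi(x),\qquad B(t_N(x))\to K\varphi(x)\,e^{\hat h(x)}.\tag{12}
$$
Let $u>\hat h(x)$. By monotonicity of $A$ and $B$, uniformly over $t\le t_N(x)$ and $z\ge u$,
$$
A(t)-e^{-z}B(t)\ge v-o(1),\qquad\text{where }v=K\varphi(x)\left(1-e^{\hat h(x)-u}\right)>0.\tag{13}
$$

**Step 3.** The essential supremum of $Z_t$ under $\mathbb P_H$ is additive in $t$, by independence and stationarity of increments. It is positive for $t>0$ by (1). So it equals $\kappa t$ for some $\kappa\in(0,\infty]$. If $\kappa<\infty$, right-continuity gives $Z_t\le\kappa t$ for all $t$ simultaneously, almost surely. If $\Gamma\ne0$, then $\kappa=\infty$.

**Lemma 2.** *For $x>\lambda$, $\limsup t_N(x)\le\hat h(x)/\kappa$. In particular, $t_N(x)\to0$ if $\kappa=\infty$.*

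*Proof.* Take $t>0$ and $u$ with $\hat h(x)<u<\kappa t$, and suppose that $t\le t_N(x)$ for infinitely many $N$. Consider waiting until $t$ and taking $R$ if $Z_t>u$. Otherwise, take $S$ if there has been a breakdown, and run the test behind (8) if there has not. By (8), (13) and $\mathbb E_He^{-Z_t}\le1$, this gives at least $v\,\mathbb P_H(Z_t>u)-o(1)$ for those $N$. Since $\mathbb P_H(Z_t>u)>0$, this contradicts $\Pi_N\to0$. ∎

**Step 4.**

**Lemma 3.** *Suppose $\kappa=\infty$. Fix $x>\lambda$ and $u>\hat h(x)$, and let $\zeta=\inf\{t:Z_t\ge u\}$. Then $N\,\mathbb P_H(\zeta\le t_N(x))$ is bounded, and $N\,\mathbb P_H(\zeta\le t_N(x)<T)\to0$.*

*Proof.* Let $E=\{\zeta\le t_N(x)\}$. It suffices to show that, for each $x'>x$,
$$
\mathbb P_H(E,\ T>t_N(x'))\le o(1)\,\mathbb P_H(E).\tag{14}
$$
Indeed, $\mathbb P_H(T\le t_N(x'))=x'/N$, so (14) gives the first claim. It then gives $\limsup N\,\mathbb P_H(E,\ T>t_N(x))\le x'-x$, and letting $x'\downarrow x$ gives the second.

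Consider first the part of the event in (14) on which $\tau<\zeta$. There the player has taken $S$, and she did so at negative evidence by Proposition 1. For $E$ to occur, $Z$ must then rise by more than $u$ within a time $t_N(x)$. By the strong Markov property, this part has probability at most $C'c_N\,\mathbb P_H(E)$.

Now work on $E\cap\{\tau\ge\zeta\}$. If $Z_\zeta=\infty$, then $T=\zeta$. Otherwise, let $z=Z_\zeta\ge u$ and $V=A(\zeta)-e^{-z}B(\zeta)$. By (13), $V\ge v-o(1)$. The equilibrium continuation payoff is at least $V$. Dropping from it the sampling costs and the loss from $S$, and using (2), gives
$$
V\le\mathbb E_H[W\mid\mathcal F_\zeta],\qquad\text{where }W=\left(A(T)-e^{-Z_T}B(T)\right)\mathbf 1\{T<\infty\}.
$$

Choose $x''>x'$ with $K\varphi(x'')<v/2$. Since $t_N(x'')\to0$, there are numbers $\eta_N\to0$ such that, with conditional probability $1-o(1)$, $Z$ stays within $\eta_N$ of $z$ on $[\zeta,\zeta+t_N(x'')]$. On that event, (12) and the monotonicity of $A$ and $B$ give
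$$
W\le\begin{cases}V+o(1)&\text{if }T\le t_N(x'),\\ V-K(\varphi(x)-\varphi(x'))+o(1)&\text{if }t_N(x')<T\le t_N(x''),\\ V-v/2+o(1)&\text{if }T>t_N(x'').\end{cases}
$$
The last line uses $W\le A(t_N(x''))$. Off that event, $W\le K$. With $v'=\min\{v/2,\ K(\varphi(x)-\varphi(x'))\}>0$, it follows that
$$
V\le V-v'\,\mathbb P_H(T>t_N(x')\mid\mathcal F_\zeta)+o(1).
$$
All the $o(1)$ terms can be taken deterministic, because $e^{-z}B(\zeta)\le1$ and the increments of $Z$ after $\zeta$ are independent of $\mathcal F_\zeta$. This proves (14). ∎

**Step 5.** I first record a short-time estimate.

**Lemma 4.** *Suppose $\Gamma\neq0$. Let $k\ge1$, $\Lambda=\Gamma^{*k}/k!$, and let $u>(k-1)\bar z$ be finite. If $f$ is continuous on $[-\infty,\infty]$ and vanishes on $[-\infty,u]$, then*
$$
t^{-k}\,\mathbb E_Hf(Z_t)\to\int f\,d\Lambda\qquad\text{as }t\downarrow0 .
$$
*If $\Lambda(\{u\})=0$, then also $t^{-k}\,\mathbb P_H(Z_t>u)\to\Lambda((u,\infty])$.*

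*Proof.* Put $d=u-(k-1)\bar z$ and choose $0<\eta<\min\{1,d/(k+1)\}$. Split $Z$ into its jumps in $(\eta,\infty]$, which arrive at a finite rate, and an independent real Lévy process $Z'$ whose jumps are at most $\eta$. By the Lévy–Khintchine formula, there is a constant $M$ such that
$$
\log\mathbb E_He^{sZ'_t}\le Mt(1+s^2)e^{s\eta}\qquad\text{for all }s\ge0 .
$$
For $s=(k+1)\log(1/t)/d$ the right side tends to zero. Markov's inequality then gives $\mathbb P_H(Z'_t>d)=O(t^{k+1})$.

With fewer than $k$ large jumps, $f(Z_t)\ne0$ requires $Z'_t>d$. More than $k$ large jumps also has probability $O(t^{k+1})$. Exactly $k$ large jumps contribute
$$
(1+o(1))\,\frac{t^k}{k!}\int_{(\eta,\infty]^k}\mathbb E_Hf(z_1+\dots+z_k+Z'_t)\,\Gamma(dz_1)\cdots\Gamma(dz_k).
$$
Now $Z'_t\to0$ in probability, and any $k$ jumps whose sum exceeds $u$ are all larger than $\eta$. Dominated convergence gives the first claim. The second follows by approximating the indicator from above and below. ∎

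I now show that the right derivative of $Y$ equals $r(\hat h(x))$ at all but countably many $x>\lambda$. Since $Y$ is Lipschitz, it then solves (6).

Fix $\lambda<x<x'$, and abbreviate $t=t_N(x)$, $t'=t_N(x')$, $h=\hat h(x)$ and $h'=\hat h(x')$. The measures
$$
m_N=N\,\mathbb P_H(Z_T\in\cdot\,,\ t<T\le t')
$$
on $[-\infty,\infty]$ have mass $x'-x$. Pass to a further subsequence along which they converge weakly to a measure $m$. By (9) and (12), $m_N$ is concentrated on $[h-o(1),\infty]$. So $m$ is concentrated on $[h,\infty]$, and (11) gives
$$
\frac{Y(x')-Y(x)}{x'-x}=\frac{\int e^{-z}\,m(dz)}{m([h,\infty])}.\tag{15}
$$

*Case 1: $\Gamma=0$.* I claim that $m$ has no mass above $h'$. If $\kappa<\infty$, this follows from Lemma 2, because $Z_T\le\kappa t'$ on $\{T\le t'\}$.

If $\kappa=\infty$, take $u>h'$ and $\eta>0$. By Lemma 3, $Z$ reaches $u$ by date $t'$ with probability $O(1/N)$. Having no upward jumps, it equals $u$ when it first does so. Since $t'\to0$, the strong Markov property shows that it exceeds $u+\eta$ by $t'$ with probability $o(1/N)$. This proves the claim.

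The ratio (15) therefore lies between $e^{-h'}$ and $e^{-h}$. It tends to $e^{-h}=r(h)$ as $x'\downarrow x$.

*Case 2: $\Gamma\ne0$.* Here $t'\to0$. Excluding countably many $x$, and taking $x'$ close to $x$, we may assume that $(k-1)\bar z<h<h'<k\bar z$ for some $k$, and that $h$ is not an atom of $\Lambda=\Gamma^{*k}/k!$.

Apply Lemmas 3 and 4 at a level in $(h',k\bar z)$ that is not an atom of $\Lambda$. They show that $N(t')^k$ is bounded. So we may also assume that $Nt^k\to\xi$ and $N(t')^k\to\xi'$, with both limits finite.

For each $\eta>0$, the following statements hold outside an event of $\mathbb P_H$-probability $o(1/N)$.

(a) If $T\le t'$, then $Z$ stays within $\eta/2$ of $Z_T$ on $[T,t']$, or stays infinite if $Z_T=\infty$.

(b) If $T>t$, then $Z_t<h+\eta$.

(c) If $T>t'$, then $Z_{t'}<h'+\eta$.

Statement (a) follows from the strong Markov property at $T$, since $\mathbb P_H(T\le t')=x'/N$ and $t'\to0$. Statements (b) and (c) follow from Lemma 3.

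Let $f$ be continuous on $[-\infty,\infty]$ and vanish on a neighbourhood of $[-\infty,h']$. It is uniformly continuous on $\mathbb R$. Take $\eta$ small, and consider $f(Z_{t'})-f(Z_t)$ when (a)–(c) hold.

- On $\{T\le t\}$, it is close to zero by (a).
- On $\{t<T\le t'\}$, it is close to $f(Z_T)$ by (a) and (b).
- On $\{T>t'\}$, it is exactly zero by (b) and (c).

The first two events have total probability $x'/N$, and the errors on them tend to zero uniformly with $\eta$. Let $N\to\infty$ and then $\eta\to0$. Lemma 4 gives
$$
\int f\,dm=\lim N\,\mathbb E_H[f(Z_{t'})-f(Z_t)]=(\xi'-\xi)\int f\,d\Lambda .
$$
Hence
$$
m=(\xi'-\xi)\Lambda\quad\text{on }(h',\infty].\tag{16}
$$

It remains to bound the mass on $[h,h']$. On $\{t<T\le t'\}$ we have $Z_T\ge h-o(1)$. So (a) and (b) give $Z_{t'}>h-\eta$ and $Z_t<h+\eta$. Therefore
$$
x'-x\le N\,\mathbb P_H(Z_{t'}>h-\eta)-N\,\mathbb P_H(Z_t>h+\eta,\ Z_{t'}>h-\eta)+o(1).
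$$
By independence of increments, the last probability is $(1-o(1))\,\mathbb P_H(Z_t>h+\eta)$. Apply Lemma 4 with small $\eta$ such that $h\pm\eta$ are not atoms, and then let $\eta\to0$. This gives
$$
m([h,\infty])=x'-x\le(\xi'-\xi)\,\Lambda((h,\infty]).
$$
Thus $\xi'>\xi$, and by (16), $m([h,h'])\le(\xi'-\xi)\Lambda((h,h'])$. The ratio (15) consequently equals
$$
\frac{\int_{(h',\infty]}e^{-z}\,d\Lambda+e_1}{\Lambda((h',\infty])+e_2}\qquad\text{for some }0\le e_1\le e_2\le\Lambda((h,h']).
$$
As $x'\downarrow x$, we have $\Lambda((h,h'])\to0$, so the ratio tends to $r(h)$.

**Step 6.** Suppose that $y_1$ and $y_2$ both solve (6), and that $y_1(x_1)>y_2(x_1)$. Let $x_0<x_1$ be the last point before $x_1$ at which they agree. Since $r(h(x,y))$ is non-increasing in $y$, the difference $y_1-y_2$ is non-increasing on $[x_0,x_1]$. This is a contradiction. Hence (6) has exactly one solution $y$, and $Y_N\to y$ along the whole sequence.

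For $x>\lambda$, (2), (9) and (10) give
$$
0\le NF_L(\infty)-Y_N(x)=N\,\mathbb E_H\left[e^{-Z_T};\ t_N(x)<T<\infty\right]\le\frac{K(1-\Phi_N(x))+\varepsilon_N}{1-\theta w_1-\varepsilon_N}.
$$
Let $N\to\infty$ and then $x\to\infty$. This shows that $\mu$ is finite and that $NF_L(\infty)\to\mu$. In state $L$, the number of $R$ takers is binomial with parameters $N$ and $F_L(\infty)$. It therefore converges in distribution to a Poisson variable with mean $\mu$. ∎

## D Proof of Theorem 2

By (4) and (6), for almost every $x>\lambda$,
$$
\big(1-\theta\varphi(y(x))\big)\,y'(x)=K\varphi(x)\,\delta\big(h(x,y(x))\big).
$$
Integrating, and using $\lambda-\theta\Phi(\lambda)=K\Phi(\lambda)$, gives (7). The bounds on $D$ follow from $0\le\delta\le1$ and $\Phi(\infty)=1$.

If $\Gamma=0$, then $\delta=1$. Otherwise $\delta(h)<1$ for all but countably many $h$, and $h(x,y(x))$ is strictly increasing in $x$. This proves part 1.

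For part 2, $D=\Phi(\lambda)$ is equivalent to $\mu=\lambda$, because $\mu-\theta\Phi(\mu)$ is strictly increasing in $\mu$. Next, $\mu=\lambda$ exactly when the constant function $\lambda$ solves (6). Since $r$ is non-increasing, this means that $r(h)=0$ for every $h>h(\lambda,\lambda)$. By its definition, $r(h)=0$ exactly when $a>0$ and $\nu((h,\infty))=0$. ∎

## E Proof of Propositions 3 and 4

**Proposition 3.** Add to $\nu$ the measure $Mqe^{-qz}dz$ on $(0,\infty)$, where $M,q>0$. For the new signal $\bar z=\infty$, and the function $\delta$ becomes
$$
\delta_M(h)=\frac{e^h\int_{(h,\infty]}e^{-z}\,d\Gamma+Me^{-qh}\,q/(1+q)}{\Gamma((h,\infty])+Me^{-qh}}.
$$
As $M\to\infty$, this tends to $q/(1+q)$ uniformly on compact subsets of $(0,\infty)$. For fixed $x>\lambda$, the cutoff $h(x,y(x))$ lies between $h(x,\lambda)>0$ and $-\log(K\varphi(x))$, and neither bound depends on $M$. Dominated convergence in (7) gives
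$$
D\to\Phi(\lambda)+(1-\Phi(\lambda))\frac{q}{1+q}.
$$
As $q$ varies, these limits are dense in $[\Phi(\lambda),1]$. ∎

**Proposition 4.** With $J\ge K+\theta$ equal shares, we have $\lambda=0$ and $\varphi\le1/J$. Every cutoff is then at least $\log((J-\theta)/K)$, so (7) gives $\liminf D_J\ge\delta_*$.

For the reverse inequality, take $u_n\to\infty$ with $\delta(u_n)\to\delta_*$, and let $J=\lceil Ke^{u_n}+\theta\rceil$. Every cutoff is at least $u_n$. In (6), use $r(h)\le r(u_n)$ for $x\le J$ and $r(h)\le e^{-h}$ for $x>J$. This gives
$$
KD_J\le\mu\le Jr(u_n)+\frac{K(1-\Phi(J))}{1-\theta/J}.
$$
The first term tends to $K\delta_*$. The second tends to zero, because
$$
1-\Phi(J)=\frac{\mathbb E(J-\mathrm{Poisson}(J))^+}{J}\le J^{-1/2}.
$$
Thus $\liminf D_J=\delta_*$, and the infimum of $D$ is zero if $\delta_*=0$.

Suppose instead that $\delta_*>0$. Then the non-increasing function $r$ is positive everywhere. Since $\delta\ge r$, the function $\delta$ is bounded away from zero on bounded sets as well as near infinity. By (7), $D\ge\inf_{h>0}\delta(h)>0$ for all prize shares.

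Finally, if $a>0$, then $\delta(h)\le\nu((h,\infty))/a\to0$. If $\Gamma=0$, then $\delta=1$. If $\bar z<\infty$, then $\delta(h)\ge e^{h-k\bar z}\ge e^{-\bar z}$. ∎
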